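\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,url}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\err}{\mathcal{E}}

\title{Undoing a step of gradient descent in a Gaussian random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a step of gradient descent in a high-dimensional Gaussian random field can be undone by an observer who knows the field and the point reached. For the squared exponential kernel and a broad initialisation there are two sharp thresholds. Below $1/2$ of the optimal learning rate, the starting point is with high probability the only preimage of the new point. Between $1/2$ and $\sqrt3/2$ of the optimal rate there are other preimages, yet the starting point can still be recovered with vanishing error. Above $\sqrt3/2$ recovery is impossible, and the step destroys an amount of information proportional to the dimension. We prove explicit formulas for this amount and for the smallest reconstruction error at every learning rate. The same formula gives the typical number of plausible starting points, which is exponentially smaller than its Kac--Rice mean beyond the first threshold.
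\end{abstract}

\section{Introduction}

Training a model discards information about its initialisation. Maclaurin, Duvenaud and Adams \cite{mda} turned this observation into a method of variational inference, in which the entropy of the parameters is tracked by adding up the log-Jacobians of the gradient steps. Their calculation assumes that each step is a bijection. This is guaranteed when the learning rate is below the inverse Lipschitz constant of the gradient \cite{lee}. For larger rates, the gradient step of a neural network is known to be non-singular for almost every rate \cite{craciun}, but this does not say how many points it merges or how much it forgets.

We answer these questions in the toy model of Chouza, Roberts and Zohren \cite{crz}. The loss is a centred Gaussian random field $\phi$ on $\R^N$ with covariance $e^{-|x-x'|^2/2}$, and one step is
\begin{equation}
x_1=T(x_0),\qquad T(x)=x-\eta\nabla\phi(x),\qquad \eta=X/\sqrt N .
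\end{equation}
They studied the law of $\phi(x_1)$ and found that its mean is smallest at $\eta_{opt}=(N+1)^{-1/2}$. Thus $X$ is asymptotically the learning rate in units of the optimal one, and also the length of the step. Benning and D\"oring \cite{bd} have since shown that the loss values along any fixed number of steps are asymptotically deterministic, for general isotropic fields and gradient span algorithms. Our question runs in the other direction: given $\phi$ and $x_1$, what can be said about $x_0$? The Hessian of $\phi$ is unbounded, so the Lipschitz criterion applies to no learning rate.

For a broad initialisation, such as $x_0\sim\mathcal N(0,I)$, we prove that the conditional entropy of $x_0$ is $NS(X)+o(N)$, where
\begin{equation}\label{S}
S(X)=\sup_{t>0}\left\{\frac12\log\frac{t}{1-e^{-t}}+\frac1{4X^2}-\frac{t}{2X^2(1-e^{-t}+te^{-t})}\right\}.
\end{equation}
The maximising $t$ is the limit of the smallest possible error $\E|\hat x-x_0|^2$. Both quantities vanish exactly when $X\le\sqrt3/2$, whereas uniqueness of the preimage is already lost above $X=1/2$. In particular, the step with the optimal learning rate cannot be undone.

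The preimages of $x_1$ are the critical points of $\phi(x)-|x-x_1|^2/(2\eta)$, so the closest earlier work concerns random fields in a parabolic well. For a fixed centre, Fyodorov \cite{fyo04} computed the mean number of critical points, which in our units becomes exponentially large above $X=1$. Our centre depends on the field, and we need typical counts. Typical counts of critical points have been obtained by the second moment method when they agree with the mean \cite{subag}, and predicted by the non-rigorous replicated Kac--Rice method when they do not \cite{rbbc,llr}. On the inference side, Fyodorov \cite{fyo19} used replicas to study least squares inversion of a Gaussian map with independent components, and rigorous formulas are known for generalised linear models \cite{barbier}. Neither setting includes the gradient of a random field. To our knowledge the two thresholds and formula \eqref{S} are new, also as predictions.

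Section~\ref{sec:bg} collects the facts we need about the field. In Section~\ref{sec:unique} we locate the uniqueness threshold (Theorem~\ref{thm:unique}). Section~\ref{sec:scalar} analyses the maximisation in \eqref{S}, and Section~\ref{sec:noisy} finds the reconstruction error for a noisy step. The main point there is that concentration of the loss after one step, for all learning rates, forces the posterior to be replica symmetric. In Section~\ref{sec:loss} we remove the noise and prove the main result (Theorem~\ref{thm:main}). Section~\ref{sec:count} compares typical and expected numbers of preimages (Theorem~\ref{thm:count}).

\section{Gaussian random fields and the posterior of the starting point}\label{sec:bg}

Throughout, $X>0$ is fixed and $N\to\infty$. The starting point is independent of $\phi$, with law
\[
x_0\sim\mathcal N\big(0,(a_NN)^{-1}I\big),\qquad a_N>0,\quad a_N\to a\in[0,\infty),
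\]
and density $p$. We call the initialisation \emph{broad} if $a=0$. It is convenient to put
\[
f=\phi/\sqrt N,\qquad u=-\nabla f,\qquad \mu=1/X,\qquad G(x)=\mu T(x)=\mu x+u(x),
\]
and $W(x)=\nabla^2f(x)+f(x)I$. With $d=x-x'$, differentiating the kernel gives
\begin{equation}\label{cov}
\begin{gathered}
N\Cov(f(x),u(x'))=-e^{-|d|^2/2}d,\qquad N\Cov(W_{ij}(x),f(x'))=e^{-|d|^2/2}d_id_j,\\
N\Cov(u(x),u(x'))=\Gamma(d):=e^{-|d|^2/2}(I-dd^T).
\end{gathered}
\end{equation}
In particular $f(x)$, $u(x)$ and $W(x)$ are independent, and $W(x)$ is a GOE matrix with entry variances $(1+\delta_{ij})/N$. The Jacobian matrix of $G$ is $DG(x)=(\mu+f(x))I-W(x)$.

We also use the conditioning formula of \cite{crz}. If $d$ is a function of $u(x_0)$ and of independent randomness, then given $(f(x_0),u(x_0),d)$,
\begin{equation}\label{step}
f(x_0+d)\ \text{ is Gaussian with mean }\ e^{-|d|^2/2}\big(f(x_0)-d\cdot u(x_0)\big)\ \text{ and variance at most }1/N .
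\end{equation}

Let $\Omega(z)=\frac1{2\pi}\int_{-2}^2\log|z-s|\sqrt{4-s^2}\,ds$. This function is $1$-Lipschitz on $\mathbb C$. For real $z$,
\begin{equation}\label{omega}
-\tfrac12\le\Omega(z)\le \tfrac14z^2-\tfrac12,\qquad\text{with equality on the right iff }|z|\le2 .
\end{equation}
For a symmetric matrix $M$ and $\delta\ge0$, write $L_\delta(M)=N^{-1}\log|\det(M+i\delta I)|$. Let $W_n$ be an $n\times n$ principal block of $W(0)$, with $N-2\le n\le N$. The following estimates are standard.

\begin{lemma}\label{lem:det}
(a) For $\delta>0$ and all large $N$, uniformly in $z\in\R$ and $\epsilon\ge0$,
\[
\PP\big(L_\delta(W_n-z)>\Omega(z)+2\delta+\epsilon\big)\le e^{-\delta^2N^2\epsilon^2}.
\]
Consequently $\E|\det(W_n-z)|\le e^{N\Omega(z)+o(N)}$ uniformly in $z$.

(b) If real random variables $z_N$, independent of $W_n$, tend to a constant $z$ in $L^1$, then $L_0(W_n-z_N)\to\Omega(z)$ in $L^1$.
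\end{lemma}

\begin{proof}
The function $s\mapsto\log|s+i\delta|$ is $1/(2\delta)$-Lipschitz. Hence $L_\delta(W_n-z)$ is $1/(\sqrt2\delta N)$-Lipschitz in the underlying standard Gaussians. By the semicircle law \cite{agz}, its mean is $\frac nN\Omega(z+i\delta)+o(1)$, uniformly in $z$. Gaussian concentration gives (a). The mean eigenvalue density of $W_n$ is bounded by an absolute constant \cite{apsss}, so $0\le L_\delta-L_0$ has mean at most $C\int\log(1+\delta^2/s^2)\,ds=2\pi C\delta$. This gives (b).
\end{proof}

Almost surely $\det DG\neq0$ almost everywhere. By the area formula, given $f$, the point $y_0=G(x_0)$ has density $\rho_0(y)=\sum_{G(x)=y}p(x)/|\det DG(x)|$. The posterior of $x_0$ given $(\phi,x_1)$ is therefore the discrete measure
\begin{equation}\label{post}
\pi(x)=\frac{p(x)}{|\det DG(x)|\,\rho_0(y_0)},\qquad x\in T^{-1}(x_1).
\end{equation}
The information lost in the step is $H_N=-\E\log\pi(x_0)$, which is Ruelle's folding entropy \cite{ruelle}. Writing $h$ for differential entropy, we have, whenever $H_N$ is finite,
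\begin{equation}\label{fold}
H_N=h(x_0)-h(y_0\mid f)+\E\log|\det DG(x_0)| .
\end{equation}

\section{Theoretical results}

\subsection{Uniqueness of the preimage}\label{sec:unique}

Let $\mathcal Z=\{v\neq0:T(x_0+v)=x_1\}$. By stationarity its law does not depend on that of $x_0$. For $t>0$ and $\zeta\in\R$, put
\[
K=e^{-t},\qquad \alpha=\frac{1-K}t,\qquad \gamma=\alpha+2K-K^2,
\]
\[
Q=\frac{\zeta^2}2+\frac{(\mu+K\zeta)^2}{2\gamma},\qquad
\Theta(t,\zeta)=\frac12-\frac12\log\alpha+\Omega(\mu+\zeta)-Q .
\]

\begin{lemma}\label{lem:kr}
Uniformly over measurable $\psi\ge0$, and with $t=r^2/2$,
\[
\E\sum_{v\in\mathcal Z}\psi(|v|)\le e^{o(N)}\int_0^\infty\!\!\int_\R\psi(r)(1+Q)e^{N\Theta(t,\zeta)}\,d\zeta\,dr .
\]
Moreover $Q\ge\max(\zeta^2/2,\mu^2t/4)$ and, for a constant $C=C(\mu)$,
\begin{equation}\label{theta}
\Theta\le C-\frac Q2,\qquad\quad \Theta\le\frac12\Big(1-\frac{\mu^2}4\Big)\frac{1-\alpha}\alpha\le\frac t2 .
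\end{equation}
\end{lemma}

\begin{proof}
Take $x_0=0$. Then $\mathcal Z$ is the set of nonzero solutions of $\Delta:=\nabla f(v)-\nabla f(0)=\mu v$. The Kac--Rice formula \cite[Ch.~6]{aw} states that the intensity of the pairs $(v,f(v))$, $v\in\mathcal Z$, at $(v,\zeta)$ is the density of $(\Delta,f(v))$ at $(\mu v,\zeta)$ times the conditional mean of $|\det M|$, where $M=\nabla^2f(v)-\mu I$.

Let $v=re_1$. By \eqref{cov}, the coordinates $\Delta_2,\dots,\Delta_N$ are independent $\mathcal N(0,r^2\alpha/N)$ variables, independent of $(\Delta_1,f(v))$. Given $f(v)=\zeta$, the variable $\Delta_1/r$ is $\mathcal N(-K\zeta,\gamma/N)$. The density is therefore
\begin{equation}\label{dens}
(N/2\pi)^{(N+1)/2}\,r^{-N}\alpha^{-(N-1)/2}\gamma^{-1/2}e^{-NQ}.
\end{equation}

Under the conditioning, the first column of $M$ equals $Y=\nabla^2f(v)e_1-\Delta/r$. The complementary block is $W_{N-1}-z$ with $z=\mu+\zeta$, and by \eqref{cov} this $W_{N-1}$ is independent of $(\Delta,f(v),Y)$. Writing $Y=(Y_1,Y')$,
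\begin{equation}\label{schur}
\det M=Y_1\det(W_{N-1}-z)-Y'^T\mathrm{adj}(W_{N-1}-z)Y'.
\end{equation}
By rotation invariance, the absolute value of the last term has mean $|Y'|^2\,\E|\det(W_{N-2}-z)|$ given $Y$.

Since $\Delta/r$ is the average of $\nabla^2f\,e_1$ over $[0,v]$, we have $\E|Y|^2\le C\min(r^2,1)$ before conditioning. Conditioning reduces variances. It also gives each $Y_i$ a mean whose square is at most $2NQ\,\E Y_i^2$, by Cauchy--Schwarz. So by Lemma~\ref{lem:det}(a), the conditional mean of $|\det M|$ is at most $r(1+Q)e^{N\Omega(z)+o(N)}$. Multiply this by \eqref{dens} and by the area $r^{N-1}(2\pi e/N)^{N/2}e^{o(N)}$ of the sphere, and use $\gamma\ge\alpha$. This proves the first claim.

Next, $\min_\zeta Q=\mu^2t/(2(1-K+2tK))\ge\mu^2t/4$. The other terms of $\Theta$ grow only logarithmically in $t$ and $\zeta$, so $\Theta\le C-Q/2$. Finally, bound $\Omega$ by \eqref{omega} and maximise the resulting concave quadratic in $\zeta$. This gives
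\[
2\Theta\le\log\frac1\alpha-\mu^2\frac{1-\alpha}{\alpha+2K+K^2}.
\]
Since $K^2\le K\le\alpha<1$ and $\log(1/\alpha)\le(1-\alpha)/\alpha\le t$, the rest of \eqref{theta} follows.
\end{proof}

\begin{theorem}\label{thm:unique}
If $X<1/2$, there is $c>0$ such that, for large $N$, the point $x_0$ is the only preimage of $x_1$ in $\R^N$ with probability at least $1-e^{-cN}$. If $X>1/2$, the probability of this event tends to $0$.
\end{theorem}

\begin{proof}
Let $\mu>2$. Then $\Theta<0$ for $t>0$ by \eqref{theta}. The function $\Theta$ extends continuously to $t=0$, where
\[
\Theta(0,\zeta)=\Omega(\mu+\zeta)-\tfrac14(\mu+\zeta)^2+\tfrac12-\tfrac12\zeta^2<0
\]
by \eqref{omega}. Compactness and $\Theta\le C-Q/2$ give $\Theta\le-c'(1+Q)$ for some $c'>0$. By Lemma~\ref{lem:kr}, $\E|\mathcal Z|$ is exponentially small.

Let $\mu<2$. A continuous stationary Gaussian field is almost surely $o(|x|^2)$ at infinity. Hence $f(x)-\mu|x-x_1|^2/2$ attains its maximum, necessarily at a preimage of $x_1$. The largest eigenvalue of its Hessian at $x_0$ tends in probability to $2-\mu>0$ \cite{agz}. So with probability tending to one, this preimage is not $x_0$.
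\end{proof}

\subsection{The variational problem}\label{sec:scalar}

We need a version of \eqref{S} with a noise level $\sigma\ge0$. Still with $K=e^{-t}$, define
\[
V=1+\sigma^2-K,\qquad \Psi_\sigma(t)=\frac12\log\frac tV-\frac{\mu^2t}{2(V+tK)},\qquad
P_\sigma(a)=\sup_{t>0}\Big\{\Psi_\sigma(t)-\frac{at}2\Big\}.
\]
Put $q=(1+\sigma^2)e^t-1$ and $m=q-t>0$. Differentiation gives
\begin{equation}\label{psi}
2\Psi_\sigma'(t)=\frac{V-tK}{tV}-\mu^2\frac{V-tK+t^2K}{(V+tK)^2}=\frac{1-\mu^2B}{A},
\qquad A=\frac{tq}m,\quad B=\frac{te^tq\,(m+t^2)}{m\,(q+t)^2}.
\end{equation}

\begin{lemma}\label{lem:mono}
For every $\sigma\ge0$, the functions $A$ and $B$ are strictly increasing in $t>0$.
\end{lemma}

\begin{proof}
We have $q'=q+1$ and $1/A=1/t-1/q$. Since $q\ge e^t-1$,
\[
(1/A)'=\frac{q+1}{q^2}-\frac1{t^2}\le\frac1{4\sinh^2(t/2)}-\frac1{t^2}<0 .
\]
For $B$, we compute
\[
(\log B)'=\Big(\frac1t+\frac1q-\frac4{q+t}\Big)+t\Big(\frac2{q+t}+\frac{3-t}{m+t^2}-\frac1m\Big),
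\]
and hence
\begin{equation}\label{logB}
(q+t)(\log B)'=\frac{m^2}{tq}+\frac{t\,[(4-t)mq-2t^3]}{m(m+t^2)} .
\end{equation}
For $t\le3$, use $m\ge t^2/2+t^3/6$ and $q\ge t+t^2/2$. The square bracket is then at least $t^4(14-t-t^2)/12>0$.

For $t\ge3$, use $t-4\le t^2/16$ and $m+t^2\ge q$. Multiplied by $tqm$, the right side of \eqref{logB} is at least $m^3-t^4mq/16-2t^5$. The exponential series and the AM--GM inequality give
\[
\frac m{t^4}\ge\Big(\frac1{2t^2}+\frac{t^2}{720}\Big)+\Big(\frac1{6t}+\frac t{120}\Big)+\frac1{24}>\frac16 .
\]
Thus $q\le11m/9$, $t^4mq/16\le11m^3/24$ and $2t^5\le m^3/5$. So \eqref{logB} is positive in this case too.
\end{proof}

Both $A$ and $B$ tend to infinity with $t$. As $t\to0$, the pair $(A,B)$ tends to $(0,0)$ if $\sigma>0$ and to $(2,3/4)$ if $\sigma=0$. The stationarity equation $2\Psi_\sigma'=a$, which reads
\begin{equation}\label{fp}
aA(t)+\mu^2B(t)=1,
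\end{equation}
therefore has exactly one positive root $\tau_\sigma(a)$, unless $\sigma=0$ and $2a+3\mu^2/4\ge1$. In that case it has none, and we set $\tau_0(a)=0$.

By Lemma~\ref{lem:mono}, $\tau_\sigma(a)$ is continuous in $(\sigma,a)\in[0,\infty)^2$. It is the maximiser in $P_\sigma(a)$, with the convention $\Psi_0(0)=\Psi_0(0+)=-\mu^2/4$. The envelope theorem gives
\begin{equation}\label{env}
P_\sigma(a)-P_\sigma(a')=\frac12\int_a^{a'}\tau_\sigma,\qquad\quad
S(X,a):=P_0(a)+\frac{\mu^2}4=\frac12\int_a^\infty\tau_0 .
\end{equation}
Note that $S(X,0)$ is the function $S(X)$ in \eqref{S}.

\subsection{Reconstruction after a noisy step}\label{sec:noisy}

Suppose that we observe $f$ and $y=G(x_0)+\sigma w$, where $w\sim\mathcal N(0,I/N)$ is independent of $(f,x_0)$. Denote the smallest mean squared error by
\[
\err_N^\sigma(a_N)=\E\big|x_0-\E[x_0\mid f,y]\big|^2 .
\]
The estimator $y/\mu$ shows that $\err_N^\sigma\le R^2:=(1+\sigma^2)/\mu^2$.

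\begin{proposition}\label{prop:noisy}
For every $\sigma>0$ we have $\err_N^\sigma(a_N)\to\tau_\sigma(a)$.
\end{proposition}

\begin{proof}
Let $g$ be the density of $\sigma w$, and let $\rho_\sigma(y)=\int p(x)g(y-G(x))\,dx$. Given $(f,y)$, draw independent samples $x^1,x^2,\dots$ from the posterior density $p(x)g(y-G(x))/\rho_\sigma(y)$. Put
\begin{equation}\label{lin}
\lambda^i=\frac{y-G(x^i)}{\sigma^2},\qquad s^i=x^i-\frac y\mu,\qquad\text{so that}\qquad \sigma^2\lambda^i+\mu s^i+u(x^i)=0 .
\end{equation}
Each triple $(f,y,x^i)$ has the law of $(f,y,x_0)$. Thus $(\lambda^i,s^i)$ has the law of $(w/\sigma,-(u(x_0)+\sigma w)/\mu)$, and in every $L^k$ with $k<\infty$,
\begin{equation}\label{diag}
|\lambda^i|^2\to\sigma^{-2},\qquad |s^i|^2\to R^2,\qquad \lambda^i\cdot s^i\to-1/\mu .
\end{equation}
For $i\ne j$ define
\[
t_{ij}=\tfrac12|x^i-x^j|^2,\qquad b_{ij}=\lambda^i\cdot(x^j-x^i),\qquad \omega_{ij}=\lambda^i\cdot\lambda^j .
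\]
Then $\err_N^\sigma(a_N)=\E t_{12}$.

Pass to any subsequence along which the array of inner products of all the $s^i$ and $\lambda^i$ converges in law. The limit is an exchangeable Gram array, for which we keep the same notation. By \eqref{diag}, expectations of continuous functions of polynomial growth converge. It suffices to show that $t_{12}=\tau_\sigma(a)$ almost surely in the limit.

\medskip\noindent\emph{Step 1: integration by parts in the field.}
Given $f$, the density of $(y,x^1,x^2)$ is
\[
\rho_\sigma(y)^{-1}\prod_{i=1,2}p(x^i)g(y-G(x^i)).
\]
Let $\ell$ be a value or a directional derivative of $f$ of some order, with the point and the directions depending on $(y,x^1,x^2)$. Holding these three variables fixed, put $c(x)=N\Cov(\ell,u(x))$. For smooth $O=O(y,x^1,x^2,\lambda^1,\lambda^2)$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E[\ell O]=\E\Big[O\big(c(x^1)\cdot\lambda^1+c(x^2)\cdot\lambda^2-c(x^3)\cdot\lambda^3\big)\Big]
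-\frac1{N\sigma^2}\sum_{i=1,2}\E\big[c(x^i)\cdot\nabla_{\lambda^i}O\big].
\end{equation}
Indeed, under the shift $u\mapsto u+\epsilon c/N$, the derivative of $\log g(y-G(x^i))$ is $c(x^i)\cdot\lambda^i$. The derivative of $\log\rho_\sigma(y)$ is the posterior mean of the same expression, and that of $\lambda^i$ is $-c(x^i)/(N\sigma^2)$. In each use below, $c$ is bounded in $x$ and all integrands are bounded by polynomials in $|\ell|$, $|s^i|$ and $|\lambda^i|$. These have finite moments of all orders, which justifies exchanging the integrals.

\medskip\noindent\emph{Step 2: replica symmetry.}
Fix $\theta\in\R$ and take $\ell=f(y/\mu+\theta s^1)$. It has the law of $f(x_0+d)$ with $d=(1-\theta)(u(x_0)+\sigma w)/\mu$. This is the loss after a noisy step with a different learning rate, and by \eqref{step} it tends to a constant in $L^2$. By \eqref{cov},
\[
k_j:=c(x^j)\cdot\lambda^j=-e^{-|\theta s^1-s^j|^2/2}\,(\theta s^1-s^j)\cdot\lambda^j .
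\]
By \eqref{diag}, $k_1$ also tends to a constant in $L^2$. Formula \eqref{ibp} with $O=1$ shows that the two constants agree. With $O=k_2$ it then gives
\[
\tfrac12\E(k_2-k_3)^2=\E[k_2(k_2-k_3)]=\E[k_2(\ell-k_1)]+o(1)\to0 .
\]
This use of self-averaging follows the idea of Ghirlanda and Guerra \cite{gg}. Here \eqref{step} supplies the self-averaging, so no perturbation of the model is needed.

In the limit, for $j\ge2$,
\[
k_j=-\mu^{-1}e^{-(1-\theta)^2R^2/2}\,e^{-\theta t_{1j}}\big(1+\theta(\mu b_{j1}-1)\big).
\]
Almost surely $k_2=k_3$ for all rational $\theta$. A nonconstant exponential is not a rational function, so $t_{12}=t_{13}$ and $b_{21}=b_{31}$. By exchangeability, all the $t_{ij}$ equal a single random variable $t$.

The vectors $s^{2j}-s^{2j+1}$, $j\ge1$, are then orthogonal, with squared length $2t$. Bessel's inequality gives $\sum_j(b_{1,2j}-b_{1,2j+1})^2\le2t/\sigma^2$. All terms of this sum have the same mean, so $b_{12}=b_{13}$. Hence all the $b_{ij}$ equal a single random variable $b$. For distinct $i,j,l$ we now have
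\begin{equation}\label{gram}
\begin{gathered}
(x^i-x^j)\cdot(x^i-x^l)=t,\qquad s^i\cdot(x^j-x^i)=-t,\\
\lambda^i\cdot(x^j-x^l)=0,\qquad \lambda^i\cdot s^j=b-1/\mu .
\end{gathered}
\end{equation}
Put $\omega=\E[\omega_{ij}\mid t,b]$, which is the same for all pairs. Let $K$ and $V$ be evaluated at $t$.

\medskip\noindent\emph{Step 3: two equations from \eqref{lin}.}
Let $\chi=\chi(t_{12},b_{12})$ be smooth and compactly supported, and let $\xi$ be either $x^2-x^1$ or $\lambda^2$. Take the inner product of \eqref{lin} for $i=1$ with $\chi\xi$, and apply \eqref{ibp} to each coordinate of $u(x^1)$. We obtain
\[
\E\Big[\chi\,\xi\cdot\big((1+\sigma^2)\lambda^1+\mu s^1+\Gamma(x^1-x^2)\lambda^2-\Gamma(x^1-x^3)\lambda^3\big)\Big]=\E[\chi\, e_\xi]+o(1).
\]
Here $e_\xi=0$ for $\xi=x^2-x^1$, and $e_\xi=\mathrm{tr}\,\Gamma(x^1-x^2)/(N\sigma^2)$ for $\xi=\lambda^2$. The terms with a derivative of $\chi$ are of order $1/N$.

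In the limit, the second value of $e_\xi$ becomes $K/\sigma^2$, and the two terms with $\Gamma$ on the left become $K(\lambda^2-\lambda^3+b(x^2-x^3))$. Since $\chi$ is arbitrary, \eqref{diag} and \eqref{gram} give, almost surely,
\begin{equation}\label{AB}
(V+tK)\,b=\mu t,\qquad\quad V\omega=1-\mu b+Kb^2 .
\end{equation}
In particular $b$ and $\omega$ are functions of $t$.

\medskip\noindent\emph{Step 4: integration by parts in $x^1$.}
Now let $\chi=\chi(t_{12})$ be smooth and compactly supported, and let $d=x^1-x^2$. The logarithm of the posterior density has gradient $N(-a_Nx^1+DG(x^1)\lambda^1)$ at $x^1$. The divergence in $x^1$ of $\chi d$ times this density integrates to zero, so
\[
\E\big[\chi\big(1-a_N\,d\cdot x^1-\mu b_{12}+\lambda^1\cdot\partial_du(x^1)\big)\big]=o(1).
\]
Exchanging $x^1$ and $x^2$ shows that $\E[\chi\,d\cdot x^1]=\E[\chi t_{12}]$.

Apply \eqref{ibp} to each coordinate of $\partial_du(x^1)$. The relevant covariance is $\partial_d\Gamma(x^1-x)$, where
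\[
\partial_d\Gamma(v)=-e^{-|v|^2/2}\big[(d\cdot v)(I-vv^T)+dv^T+vd^T\big].
\]
It vanishes at $v=0$, so only the terms with $x^2$ and $x^3$ in the first expectation on the right of \eqref{ibp} remain. In the limit,
\begin{align*}
\lambda^1\cdot\partial_d\Gamma(x^1-x^2)\lambda^2&=-K\big[2t(\omega_{12}+b^2)-2b^2\big],\\
\lambda^1\cdot\partial_d\Gamma(x^1-x^3)\lambda^3&=-K\big[t(\omega_{13}+b^2)-b^2\big].
\end{align*}
Therefore, almost surely,
\begin{equation}\label{C}
1-at-\mu b+Kb^2-tK(\omega+b^2)=0 .
\end{equation}

If $t=0$, then $b=0$ by \eqref{AB}, which contradicts \eqref{C}. So $t>0$. Equations \eqref{AB} and \eqref{C} give
\[
b=\frac{\mu t}{V+tK},\qquad \omega=\frac1V-\frac{\mu^2t}{(V+tK)^2},\qquad a=\frac{V-tK}{t}\,\omega-Kb^2 .
\]
By \eqref{psi}, the last expression is $2\Psi_\sigma'(t)$. Thus $t$ solves \eqref{fp}, and $t=\tau_\sigma(a)$.
\end{proof}

\subsection{Information lost in one step}\label{sec:loss}

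An exact observation could in principle reveal much more than one with arbitrarily small fixed noise. We exclude this by comparing areas under the error curves, as in the Maxwell construction of coding theory \cite{mmu}.

\begin{theorem}\label{thm:main}
For every $X>0$ and every positive sequence $a_N\to a\in[0,\infty)$, the exact step $x_1=T(x_0)$ satisfies
\[
\frac{H_N}N\to S(X,a),\qquad\quad \E\big|x_0-\E[x_0\mid\phi,x_1]\big|^2\to\tau_0(a).
\]
Both limits are zero if $2a+3/(4X^2)\ge1$, and both are positive otherwise. For a broad initialisation, $x_0$ can therefore be recovered with vanishing mean squared error if and only if $X\le\sqrt3/2$.
\end{theorem}

\begin{proof}
The statement about signs was proved in Section~\ref{sec:scalar}. Write $H_N(\beta)$ for the entropy when $a_N$ is replaced by $\beta>0$.

\medskip\noindent\emph{Step 1: narrow initialisations.}
Gibbs' inequality bounds the entropy of $\pi$ by
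\[
\frac N2\sum_x\pi(x)|x|^2+\log\sum_xe^{-N|x|^2/2},
\]
where both sums run over $T^{-1}(x_1)$. Using $|x_0+v|^2\ge|v|^2/2-|x_0|^2$ and Jensen's inequality,
\begin{equation}\label{narrow}
H_N(\beta)\le\frac N\beta+\log\Big(1+\E\sum_{v\in\mathcal Z}e^{-N|v|^2/4}\Big)=\frac N\beta+o(N).
\end{equation}
The last step follows from Lemma~\ref{lem:kr}, because $N(\Theta-t/2)\le\Theta-t/2\le C-Q/2$. In particular, for large $N$ the entropy is finite for all $\beta$, and \eqref{fold} applies.

\medskip\noindent\emph{Step 2: an area identity.}
For $\sigma\ge0$ put $J_N^\sigma(\beta)=N^{-1}[h(x_0)-h(y\mid f)]$. Up to a term independent of $\beta$, the quantity $NJ_N^\sigma$ is $h(x_0\mid f,y)$ if $\sigma>0$, and $H_N$ if $\sigma=0$.

For $\beta'>\beta$, reveal in addition the vector $\sqrt{N(\beta'-\beta)}\,x_0$ plus independent standard Gaussian noise. Given this observation alone, $x_0$ is Gaussian with covariance $(\beta'N)^{-1}I$. By stationarity of $f$, we recover the same model with parameter $\beta'$, up to a known translation. Hence $\err_N^\sigma$ is nonincreasing.

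The I-MMSE identity \cite{gsv} says that the mutual information of a Gaussian channel, as a function of the signal-to-noise ratio, has derivative equal to half the minimum mean squared error. Applied conditionally on $(f,y)$, it gives
\begin{equation}\label{area}
J_N^\sigma(\beta)-J_N^\sigma(\beta')=\frac12\int_\beta^{\beta'}\err_N^\sigma\qquad(\sigma\ge0).
\end{equation}

\medskip\noindent\emph{Step 3: the entropy with noise.}
For $\sigma>0$ we have $J_N^\sigma(\beta')=-\frac12\log(\beta'\sigma^2)-N^{-1}I(x_0;y\mid f)$, and
\[
0\le\frac1NI(x_0;y\mid f)\le\frac{\E|G(x_0)-G(0)|^2}{2\sigma^2}\le\frac{\mu^2+3}{2\sigma^2\beta'} .
\]
As $\beta'\to\infty$, equation \eqref{fp} gives $\beta'\tau_\sigma(\beta')\to1$. Hence $P_\sigma(\beta')+\frac12=-\frac12\log(\beta'\sigma^2)+o(1)$. In \eqref{area}, take $\beta=a_N$, let $N\to\infty$, and then let $\beta'\to\infty$. Proposition~\ref{prop:noisy}, bounded convergence and \eqref{env} yield
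\begin{equation}\label{J}
J_N^\sigma(a_N)\to P_\sigma(a)+\tfrac12\qquad(\sigma>0).
\end{equation}

\medskip\noindent\emph{Step 4: upper bounds.}
Noise can only increase the error, so $\err_N^0\le\err_N^\sigma$. Letting $\sigma\to0$ in Proposition~\ref{prop:noisy} gives $\limsup\err_N^0(a_N)\le\tau_0(a)$. This applies to constant sequences as well. So \eqref{narrow}, \eqref{area} and the reverse Fatou lemma give
\[
\limsup\frac{H_N(a_N)}N\le\frac12\int_a^{\beta'}\tau_0+\frac1{\beta'} .
\]
The right side tends to $S(X,a)$ as $\beta'\to\infty$. If $\tau_0(a)=0$, the proof is complete.

\medskip\noindent\emph{Step 5: lower bounds.}
Let $\tau_0(a)>0$. Then $\mu<2$, so $N^{-1}\E\log|\det DG(x_0)|\to\mu^2/4-1/2$ by Lemma~\ref{lem:det}(b). Adding independent noise increases differential entropy, so $J_N^0\ge J_N^\sigma$. By \eqref{fold} and \eqref{J},
\[
\liminf H_N(a_N)/N\ge P_\sigma(a)+\mu^2/4 .
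\]
As $\sigma\to0$ we have $\tau_\sigma(a)\to\tau_0(a)>0$, so the right side tends to $S(X,a)$. This proves the entropy limit for all sequences $a_N$.

Finally, for $\beta'>a$, monotonicity and \eqref{area} give
\[
\err_N^0(a_N)\ge\frac{2\,(H_N(a_N)-H_N(\beta'))}{N(\beta'-a_N)}\to\frac1{\beta'-a}\int_a^{\beta'}\tau_0 .
\]
Letting $\beta'\downarrow a$ completes the proof.
\end{proof}

Together with \eqref{fold}, the theorem gives the entropy of the parameters after the step:
\[
\frac1N\big[h(x_1\mid\phi)-h(x_0)\big]\to\log X+\Omega(1/X)-S(X,a).
\]
The first two terms are the limit of the log-Jacobian estimate of \cite{mda}. For a broad initialisation, that estimate remains correct to leading order up to $X=\sqrt3/2$, well beyond the loss of uniqueness. For larger $X$ it is too high by $NS(X)+o(N)$.

The transition is continuous. For $\sigma=0$ we have $A=2+O(t)$ and $B=\frac34+\frac7{12}t+O(t^2)$. So as $X\downarrow\sqrt3/2$,
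\[
\tau_0(0)\sim\tfrac{12}7\big(X^2-\tfrac34\big),\qquad S(X)\sim\tfrac27\big(X^2-\tfrac34\big)^2 .
\]
At the optimal learning rate $X=1$, solving \eqref{fp} numerically gives $\tau_0(0)\approx0.38$ and $S(1)\approx0.012$ nats per dimension. For comparison, the trivial guess $\hat x=x_1$ has mean squared error $1$.

\subsection{Comparison of typical and expected numbers of preimages}\label{sec:count}

The initial loss $\phi(x_0)$ is standard normal, whereas a step changes the loss by an amount of order $\sqrt N$. Call a preimage $x$ of $x_1$ \emph{plausible} if $|\phi(x)|\le N^{1/4}$, and let $\mathcal M$ be the number of plausible preimages.

\begin{theorem}\label{thm:count}
For a broad initialisation and every $X>0$, both $-N^{-1}\log\pi(x_0)$ and $N^{-1}\log\mathcal M$ tend to $S(X)$ in probability. For every $X>1/2$,
\[
\liminf N^{-1}\log\E\mathcal M>S(X).
\]
\end{theorem}

\begin{proof}
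\emph{The weight of $x_0$.} If $S(X)=0$, the claim follows from Theorem~\ref{thm:main}, since $-\log\pi(x_0)\ge0$. Otherwise fix $\sigma>0$ and write
\[
-\log\pi(x_0)=\log|\det DG(x_0)|+F+\iota,\qquad F=\log\frac{\rho_\sigma(y)}{p(x_0)},\quad \iota=\log\frac{\rho_0(y_0)}{\rho_\sigma(y)} .
\]
The first term, divided by $N$, converges in $L^1$ by Lemma~\ref{lem:det}(b).

Since $\rho_0(y_0)$ is the density of $y$ given $(f,w)$, we have $\E e^{-\iota}\le1$. Hence $\E|\iota|\le\E\iota+2=N(J_N^0-J_N^\sigma)+2$. By Theorem~\ref{thm:main} and \eqref{J}, this is $N(P_0(0)-P_\sigma(0))+o(N)$.

To treat $F$, let $\tilde u=u(x_0+\cdot)$, which is independent of $(x_0,w)$. Then
\[
F=\log\int e^{-a_NN(x_0\cdot v+|v|^2/2)}\,g\big(\sigma w-\mu v+\tilde u(0)-\tilde u(v)\big)\,dv .
\]
Express $x_0$, $w$ and $\tilde u$ through independent standard Gaussians. A unit change in those of $\tilde u$ moves each vector $\tilde u(v)$ by at most $N^{-1/2}$. The three gradients of $F$ are thus bounded in norm by the posterior means of $\sqrt{a_NN}\,|x^1-x_0|$, $\sigma\sqrt N|\lambda^1|$ and $2\sqrt N|\lambda^1|$, respectively. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,F=O(N)$. Altogether,
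\[
\limsup N^{-1}\E\,\big|\log\pi(x_0)+H_N\big|\le2\big(P_0(0)-P_\sigma(0)\big),
\]
and the right side tends to $0$ with $\sigma$.

\medskip\noindent\emph{The typical count.} Fix $\delta>0$. With probability tending to one, $x_0$ is plausible and $\pi(x_0)\le e^{-N(S(X)-\delta)}$. Since $x_0$ is a sample from $\pi$, the preimages with these two properties carry posterior mass at least $1/2$ with probability tending to one. In that case $\mathcal M\ge\frac12e^{N(S(X)-\delta)}$.

For the upper bound, Lemma~\ref{lem:kr} gives a constant $r_0$ such that, with probability tending to one, all preimages lie within distance $r_0$ of $x_0$. On this ball $\log(p(x)/p(x_0))=o(N)$ uniformly, in probability, because $a_N|x_0|\to0$.

By the Sudakov--Fernique inequality, the supremum of each $|\partial_lW_{ij}|$ over the ball has bounded mean. So $W$ is $N^4$-Lipschitz there with probability tending to one. Apply Lemma~\ref{lem:det}(a) with $z=\mu$ and $\epsilon=\delta$ at each point of an $N^{-5}$-net of size $e^{O(N\log N)}$. Since $L_\delta$ is Lipschitz in operator norm, with probability tending to one every plausible preimage satisfies
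\[
N^{-1}\log|\det DG(x)|\le L_\delta\big(W(x)-\mu-f(x)\big)\le\Omega(\mu)+4\delta .
\]
By \eqref{post} and Lemma~\ref{lem:det}(b), each of them then has $\pi(x)\ge\pi(x_0)e^{-5\delta N}\ge e^{-N(S(X)+6\delta)}$. Hence $\mathcal M\le e^{N(S(X)+6\delta)}$.

\medskip\noindent\emph{The expected count.} In the Kac--Rice formula of Lemma~\ref{lem:kr}, restrict to $|\zeta|\le N^{-1/4}$ and to $r$ in a compact subinterval of $(0,\infty)$. By reflection symmetry, $Y_1$ is conditionally independent of $Y'$. Its conditional variance is at least $c/N$, since the derivatives of $\phi$ along a line at two distinct points are jointly nondegenerate. By \eqref{schur}, Jensen's inequality and Lemma~\ref{lem:det}(b), the conditional mean of $|\det M|$ is at least
\[
c'N^{-1/2}\,\E|\det(W_{N-1}-\mu-\zeta)|\ge e^{N\Omega(\mu)-o(N)}.
\]
Thus $\liminf N^{-1}\log\E\mathcal M\ge\sup_{t>0}\Theta(t,0)$. For $\mu<2$,
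\[
\Theta(t,0)=-\frac12\log\alpha+\frac{\mu^2}4-\frac{\mu^2}{2\gamma}.
\]
The function in \eqref{S} is the same expression with $\gamma$ replaced by $\alpha+K<\gamma$. This proves the strict inequality when $S(X)>0$. When $S(X)=0$, it follows from $\Theta(t,0)=(1-\mu^2/4)\,t/4+O(t^2)$.
\end{proof}

\section{Conclusion}

We have determined how much one gradient step forgets in the random field model of \cite{crz}. For a broad initialisation, the preimage stops being unique at half the optimal learning rate. The starting point remains recoverable up to $\sqrt3/2$ of that rate, and beyond it the loss of information is given by \eqref{S}. Between the two thresholds the expected number of plausible starting points is exponentially large while the typical number is subexponential, so this expectation does not detect the second transition.

The results allow unlimited computation, and we do not know whether recovery is possible in polynomial time for all $X<\sqrt3/2$. They also concern one kernel and one step. For other isotropic kernels the analogue of Lemma~\ref{lem:mono} would have to be checked, and its failure could make the transition discontinuous. For several steps, the later starting points depend on the field, and finding the information lost along the whole trajectory remains open.

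\end{document}
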